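# A Short Analysis of Luckiness in Multiscale Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiscale prediction with expert advice, each expert has its own loss range, and the regret to an expert should be proportional to that range. Pérez-Ortiz and Koolen showed that their algorithm MUSCADA achieves this with a variance-like measure of time, while keeping its pseudoregret bounded on easy stochastic data. We give a short, self-contained proof for the same algorithm and the same two tunings. Two observations replace the technical part of the original analysis. First, both tunings come from the square root of a function with a nonincreasing second derivative, and this alone controls the learning rates. Second, the implicitly defined variance is controlled by the fact that $1+x+x^2\ge 3/4$. The constant in the variance bound improves from 4 to 2.

## 1 Introduction

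In *prediction with expert advice*, a learner repeatedly distributes its weight over $K$ experts and tries to lose little more than the best of them. When the experts share a loss range, algorithms such as AdaHedge [De Rooij et al., 2014] are both safe in the worst case and much better on benign data, and their analysis is brief.

Pérez-Ortiz and Koolen [2022], henceforth PK, obtained both properties for experts with very different ranges. Their algorithm, MUSCADA, rests on a short potential argument. That argument needs the learning rates to decrease and an implicitly defined variance to grow slowly, and these two facts take considerable work. This raises the question: *do the guarantees of* MUSCADA *have an equally brief proof?*

We show that they do. PK prove that the learning rates decrease by a sign analysis of an expression involving a quintic and a logarithm, and then estimate each tuning separately (their Lemmas F.4, C.1 and C.2). Our Lemma 2.1 treats both tunings with one integral inequality. PK bound the variance by constructing an auxiliary function, inverting it, applying Jensen's inequality under a second tilted distribution, and solving the resulting inequality (their Lemmas F.5 and G.2 and Proposition G.1). We instead sum a scalar inequality, Lemma 2.2, over the experts. The potential argument and the dual form of the potential are PK's, and we reprove what we use.

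**Full-information online learning.** In round $t$ the learner picks $w_t$ in the simplex $\mathcal P(K)$ and then sees losses $\ell_{t,k}\in[-\sigma_k,\sigma_k]$, where the scales $\sigma_k\ge0$ are known. Its regret to expert $k$ is
$$R_{t,k}=\sum_{r\le t}\big(\langle w_r,\ell_r\rangle-\ell_{r,k}\big).$$
We assume $K\ge2$ and $\sigma_{\max}>0$, since otherwise the regret vanishes. We fix a prior $\pi\in\mathcal P(K)$ with positive entries, as the algorithm requires.

**Existing results.** Multiscale bounds go back to Foster et al. [2017] and to Bubeck et al. [2019], who introduced the weighted entropy used below. Chen et al. [2021] combined it with second-order corrections, and Orabona [2019] gives a textbook treatment with a fixed learning rate. Balsubramani [2026] develops exact regret identities, including a weighted-entropy version, and notes that his luckiness results do not subsume PK's scale-sensitive guarantee. Luo [2026] gives a short analysis of a single-scale variant of Squint that also has an implicitly defined variance. These works concern other algorithms. We know of no proof of the results below other than PK's.

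### 1.1 Main results

The theorems are numbered as in PK. The algorithm, its variance process $v_t$ and its tunings are defined in Figures 1 and 2.

**Worst-case bounds.** Let $Z(v)=\sqrt{v/\ln(1+v)}\ge1$, with $Z(0)=1$.

**Theorem 1.1 (Regret bounds).** *For every loss sequence, round $t$ and expert $k$,* MUSCADA *satisfies the following, with implied constants depending only on $\sigma$ and $\pi$.*

- *With Tuning 1, which requires $\sigma_{\min}>0$,*
$$R_{t,k}\le c\,\sigma_k\sqrt{v_t\big(\ln(1/\pi_k)+\ln(\sigma_k/\sigma_{\min})\big)}+O(1),\tag{1}$$
*where $c=2\sqrt2\,\big(1+1/(2\ln(1+\varepsilon))\big)$ and $\varepsilon=1-\max_j\pi_j$.*

- *With Tuning 2, which allows $\sigma_{\min}=0$,*
$$R_{t,k}\le2\sigma_k\sqrt{2v_t\big(\ln(1/\pi_k)+\ln(1+v_t)\big)}+O(Z(v_t)).\tag{2}$$
*In particular, for every $k$ with $\sigma_k>0$,*
$$R_{t,k}\le2\sigma_k\sqrt{2v_t\big(\ln(1/\pi_k)+\ln(1+v_t)\big)}\,(1+o(1))\quad\text{as }v_t\to\infty.\tag{3}$$

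PK state (3) "as $t\to\infty$" and do not exclude $\sigma_k=0$. Their proof gives the version above, since the remainder in their Proposition 2.3 is also of order $Z(v_t)$. Appendix B shows that (3) is false without either qualification. The bound (2) needs neither.

**Theorem 1.2.** *Let $\tilde w_t$ be the distribution with $\tilde w_{t,k}\propto w_{t,k}\eta_{t-1,k}$. With either tuning, the increment $\Delta v_t=v_t-v_{t-1}$ is well defined, and*
$$\Delta v_t\le2\,\frac{\operatorname{var}_{\tilde w_t}(\ell_t)}{\langle\tilde w_t,\sigma^2\rangle}\le2.$$

PK state this with 4 in place of 2.

**Stochastic luckiness.** Easy data are described by a margin condition.

**Definition 1.3 (Massart's condition).** The loss vectors are i.i.d., and there are an expert $k^*$ and a constant $c_{\mathrm M}>0$ such that the gaps $d_k=\mathbf E[\ell_{t,k}-\ell_{t,k^*}]$ satisfy $\mathbf E[(\ell_{t,k}-\ell_{t,k^*})^2]\le c_{\mathrm M}d_k$ for all $k$.

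**Theorem 1.4 (Constant pseudoregret).** *If Massart's condition holds, then $\sup_t\mathbf E[R_{t,k^*}]<\infty$ for both tunings.*

**Outline.** Section 2 recalls the algorithm and contains the entire proof of Theorems 1.1 and 1.2. Section 3 gives quantitative forms of Theorem 1.4, which are proved in Appendix A. Section 4 discusses the argument.

## 2 The MUSCADA Algorithm and Its Analysis

**Notation.** Products and powers of vectors are taken coordinatewise. We write $\operatorname{var}_p(\ell)=\min_\lambda\langle p,(\ell-\lambda)^2\rangle$, where the minimum is attained at $\lambda=\langle p,\ell\rangle$. For positive vectors $u$ and $\eta$, the multiscale entropy and the potential are
$$D_\eta(p,u)=\sum_k\frac{p_k\ln(p_k/u_k)-p_k+u_k}{\eta_k},\qquad\Phi(X,\eta)=\max_{p\in\mathcal P(K)}\big\{\langle p,X\rangle-D_\eta(p,u)\big\}.\tag{4}$$

> **Figure 1: MUSCADA (PK).** Start from $R_0=\mu_0=0$ and $v_0=0$. Write $X_t=R_t-\mu_t$ and $\eta_{t,k}=H_k(v_t)/(2\sigma_{\max})$. In round $t$:
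>
> 1. Play the maximizer $w_t$ in the definition of $\Phi(X_{t-1},\eta_{t-1})$.
> 2. Receive $\ell_t$ and form $R_t$.
> 3. Let $\Delta v_t$ be the solution $s\ge0$ of
> $$\Phi(R_t-\mu_{t-1}-s\,\sigma^2\eta_{t-1},\ \eta_{t-1})=\Phi(X_{t-1},\eta_{t-1}).\tag{5}$$
> 4. Put $v_t=v_{t-1}+\Delta v_t$ and $\mu_t=\mu_{t-1}+\sigma^2\eta_{t-1}\Delta v_t$.

PK write Step 1 with cumulative losses in place of $-R_{t-1}$. This shifts all coordinates equally and gives the same weights.

> **Figure 2: Tunings (PK).** In both tunings, $\beta_k=\ln(1/u_k)$, $G_k=\sqrt{F_k}$ and $H_k=G_k'$.
>
> **Tuning 1.** Take $u_k=\pi_k\sigma_{\min}/\sigma_k$, $\ \gamma_k=8\beta_k\sigma_{\max}^2/\sigma_k^2$ and
> $$F_k(v)=\frac{v^2}{1+v/\gamma_k}.$$
>
> **Tuning 2.** Take $u_k=\pi_k$, $\ \alpha_k=32\sigma_{\max}^2/\sigma_k^2$, $\ \gamma_k=\alpha_k\beta_k$ and
> $$F_k(v)=\int_0^v\alpha_k\ln(1+x/\alpha_k)\,dx+\frac{v^2}{2+v/\gamma_k}.$$
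> When $\sigma_k=0$, take $F_k(v)=v^2$, so that $H_k=1$.

**The learning rates.** The explicit formulas for $H_k$ are unwieldy, but those for $F_k''$ are simple.

**Lemma 2.1.** *In both tunings, $H_k$ is nonincreasing, $H_k(0)=1$, and*
$$\frac{G_k(v)}{2v}\le H_k(v)\le\frac{G_k(v)}v\qquad(v>0).$$

*Proof.* Drop the index $k$. We have $F(0)=F'(0)=0$, and $F''(v)$ is one of
$$\frac2{(1+v/\gamma)^3},\qquad\frac1{1+v/\alpha}+\frac1{(1+v/(2\gamma))^3},\qquad2.$$
Each is positive, nonincreasing and equal to 2 at zero. Hence $H=F'/(2\sqrt F)$ tends to 1 at zero, and
$$F'(v)^2=2\int_0^vF'(x)F''(x)\,dx\ \ge\ 2F(v)F''(v).$$
This says that $H'=(2FF''-F'^2)/(4F^{3/2})\le0$. Convexity of $F$ gives $F'\ge F/v$, which is the lower bound. Concavity of $G$ gives the upper bound. □

In particular, the learning rates are positive, never increase, and are at most $1/(2\sigma_{\max})$.

**The weights.** For scalars $u>0$ and $z$, the strictly concave function $p\mapsto pz-(p\ln(p/u)-p+u)$ has maximum $ue^z-u$, attained at $p=ue^z$. Apply this with $z=\eta_k(X_k-b)$, divide by $\eta_k$, and sum over $k$. For every $p\in\mathcal P(K)$ and $b\in\mathbb R$, we get
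$$\langle p,X\rangle-D_\eta(p,u)\le b+\sum_k\frac{u_ke^{\eta_k(X_k-b)}-u_k}{\eta_k},\tag{6}$$
with equality exactly when $p_k=u_ke^{\eta_k(X_k-b)}$ for all $k$. These numbers sum to one for exactly one value $b=a$. The maximizer and the maximum in (4) are therefore
$$w_k=u_ke^{\eta_k(X_k-a)},\qquad\Phi(X,\eta)=a+\sum_k\frac{w_k-u_k}{\eta_k}.\tag{7}$$

**The variance increments.** In the next lemma, $x$ stands for a centered loss and $y$ for its correction.

**Lemma 2.2.** *If $|x|\le1$ and $0\le y\le1/2$, then $e^{x-y}\le1+x+x^2-y/2$.*

*Proof.* Let $q=1+x+x^2\ge3/4$. The exponential series gives $e^x\le q$, and $e^{-y}\le1/(1+y)\le1-2y/3$. Thus $e^{x-y}\le q-2qy/3\le q-y/2$. □

*Proof of Theorem 1.2.* Abbreviate $X_{t-1},\eta_{t-1},w_t,\tilde w_t,\ell_t$ to $X,\eta,w,\tilde w,\ell$. Equation (5) asks for a zero of
$$f(s)=\Phi\big(X+\langle w,\ell\rangle\mathbf 1-\ell-s\sigma^2\eta,\ \eta\big)-\Phi(X,\eta).$$
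This function is continuous. It is strictly decreasing, because maximizers in (4) have positive coordinates and $\sigma\ne0$. Taking $p=w$ in (4) shows that $f(0)\ge0$. It therefore suffices to prove $f(s)\le0$ at
$$s=2\operatorname{var}_{\tilde w}(\ell)/\langle\tilde w,\sigma^2\rangle.$$
Here $s\le2$, since $\operatorname{var}_{\tilde w}(\ell)\le\langle\tilde w,\ell^2\rangle\le\langle\tilde w,\sigma^2\rangle$.

Put $\lambda=\langle\tilde w,\ell\rangle$, $\ x_k=\eta_k(\lambda-\ell_k)$ and $y_k=s\sigma_k^2\eta_k^2$. As $\eta_k\le1/(2\sigma_{\max})$, we have $|x_k|\le1$ and $0\le y_k\le1/2$. Bound the first potential in $f(s)$ by (6), with
$$b=a+\langle w,\ell\rangle-\lambda=a-\sum_k w_kx_k/\eta_k,$$
and evaluate the second by (7). Lemma 2.2 then gives
$$f(s)\le\sum_k\frac{w_k}{\eta_k}\big(e^{x_k-y_k}-1-x_k\big)\le\sum_kw_k\eta_k\Big((\ell_k-\lambda)^2-\frac s2\sigma_k^2\Big)=0.\qquad\square$$

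**Negativity of $\Phi$.** We now run PK's potential argument. We read $v/G_k(v)$ as 1 at $v=0$.

**Proposition 2.3.** *With either tuning,*
$$R_{t,k}\le\mu_{t,k}+\frac{\beta_k}{\eta_{t,k}}+\sum_j\frac{u_j}{\eta_{t,j}},\tag{8}$$
*where*
$$\mu_{t,k}\le\frac{\sigma_k^2G_k(v_t)}{2\sigma_{\max}}+\sigma_k\qquad\text{and}\qquad\frac1{\eta_{t,k}}\le\frac{4\sigma_{\max}v_t}{G_k(v_t)}.\tag{9}$$

*Proof.* The numerators in $D_\eta$ are nonnegative, so lowering the learning rates cannot raise $\Phi$. By (5),
$$\Phi(X_t,\eta_t)\le\Phi(X_t,\eta_{t-1})=\Phi(X_{t-1},\eta_{t-1})\le\dots\le\Phi(0,\eta_0)\le0.$$
Taking $p$ in (4) to be the point mass at $k$, and dropping a term $-1/\eta_{t,k}$, gives (8).

Since $H_k=G_k'$ is nonincreasing and $\Delta v_r\le2$,
$$H_k(v_{r-1})\Delta v_r\le G_k(v_r)-G_k(v_{r-1})+2\big(H_k(v_{r-1})-H_k(v_r)\big).$$
The sum over $r\le t$ is at most $G_k(v_t)+2$. Multiplying by $\sigma_k^2/(2\sigma_{\max})$ gives the first bound in (9). The second is the lower bound in Lemma 2.1. □

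**Tuned regret bounds.** It remains to insert the two choices of $F_k$.

*Proof of Main Theorem 1.1.* Write $v=v_t$.

*Tuning 1.* Here $G_k(v)\le\sqrt{\gamma_kv}$ and $v/G_k(v)\le1+\sqrt{v/\gamma_k}$, so (9) gives
$$\mu_{t,k}\le\sigma_k\sqrt{2\beta_kv}+\sigma_k,\qquad1/\eta_{t,k}\le4\sigma_{\max}+\sigma_k\sqrt{2v/\beta_k}.$$
Since $u_j\sigma_j=\pi_j\sigma_{\min}$ and $\sum_ju_j\le1$, inequality (8) yields
$$R_{t,k}\le A_k\sqrt v+B_k,\tag{10}$$
where
$$A_k=2\sigma_k\sqrt{2\beta_k}+\sigma_{\min}\sum_j\pi_j\sqrt{2/\beta_j},\qquad B_k=4\sigma_{\max}(1+\beta_k)+\sigma_k.$$
Every $\beta_j$ is at least $-\ln(1-\varepsilon)\ge\ln(1+\varepsilon)$, so $1/\sqrt{\beta_j}\le\sqrt{\beta_k}/\ln(1+\varepsilon)$. Hence $A_k\le c\,\sigma_k\sqrt{\beta_k}$, which proves (1).

*Tuning 2.* If $\sigma_k>0$, then $\alpha_k\ge1$ and so $F_k(v)\le\alpha_kv(\ln(1+v)+\beta_k)$. If $\sigma_k=0$, then $\mu_{t,k}=0$. In both cases $F_k''(x)\ge1/(1+x)$, so concavity of the logarithm gives
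$$F_k(v)\ge\int_0^v\ln(1+x)\,dx\ge\tfrac12v\ln(1+v).$$
Now (9) and $4\sqrt2\le6$ give
$$\mu_{t,k}\le2\sigma_k\sqrt{2v(\beta_k+\ln(1+v))}+\sigma_k,\qquad1/\eta_{t,k}\le6\sigma_{\max}Z(v),\tag{11}$$
and (8) becomes
$$R_{t,k}\le2\sigma_k\sqrt{2v(\beta_k+\ln(1+v))}+6\sigma_{\max}(1+\beta_k)Z(v)+\sigma_k.$$
This proves (2). If $\sigma_k>0$, the last two terms are $O(1/\ln v)$ times the first as $v\to\infty$, which proves (3). □

## 3 Multiscale Stochastic Luckiness

Theorem 1.4 follows from two quantitative statements, one for each tuning. The first uses the self-bounding method of Gaillard et al. [2014] and Koolen et al. [2016], as PK do.

**Theorem 3.1.** *Let $M=\max_{i,j}\sqrt{\beta_i/\beta_j}\,/(\sigma_i\sigma_j)$, and let $A_k,B_k$ be as in (10). Under Massart's condition, Tuning 1 satisfies, for all $t$,*
$$\mathbf E[R_{t,k^*}]\le4MA_{k^*}^2c_{\mathrm M}+2B_{k^*}.$$

For Tuning 2 we show that the weights of suboptimal experts decay. This approach is due to Mourtada and Gaïffas [2019], and the bound on the normalizer is PK's. A single exponential moment replaces PK's decomposition into good and bad events.

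**Theorem 3.2.** *Suppose that the losses are i.i.d. and that $k^*$ has the least expected loss. With Tuning 2, there is a constant $C$ depending only on $\pi_{k^*}$ such that, for all $t$,*
$$\mathbf E[R_{t,k^*}]\le C\sum_{k:\,d_k>0}\frac{\sigma_{\max}^2}{d_k}\ln\frac{22\sigma_{\max}}{d_k}.$$

These recover the rates in PK's Theorems 3.1 and 3.2. The second also allows several experts to tie for best.

## 4 Discussion

**Why the variance bound is short.** The bound in Lemma 2.2 is linear in the correction $y$ and has no cross term between $x$ and $y$. Summing it over the experts turns the implicit equation (5) into a linear one, whose solution is the variance ratio. The lemma combines the familiar estimate $e^x\le1+x+x^2$ with a correction, in the spirit of the inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ of Cesa-Bianchi et al. [2007]. That inequality needs each expert's correction to cover its own $x^2$. Here the corrections need only cover the squares on average, which matters when a small-scale expert is far from the common center $\lambda$.

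**Other tunings.** Lemma 2.1, Theorem 1.2 and Proposition 2.3 use only that $F_k(0)=F_k'(0)=0$ and that $F_k''$ is continuous, positive and nonincreasing with $F_k''(0)=2$. Any such choice gives a valid tuning, with regret bounded by (8) and (9). We have not revisited PK's optimistic variant or their application to games.

## A Luckiness

Write $*$ for the index $k^*$. Since $w_r$ is independent of $\ell_r$,
$$\rho_t:=\mathbf E[R_{t,*}]=\sum_kd_k\sum_{r\le t}\mathbf E[w_{r,k}]\ge0.\tag{12}$$

### A.1 Proof of Theorem 3.1

By Lemma 2.1, for all $i,j$ and $v\ge0$,
$$\frac{H_i(v)}{H_j(v)}\le2\sqrt{\frac{1+v/\gamma_j}{1+v/\gamma_i}}\le2\max\Big\{1,\sqrt{\gamma_i/\gamma_j}\Big\}\le2M\sigma_j^2.$$
Thus $\eta_{r-1,i}\le2M\sum_jw_{r,j}\eta_{r-1,j}\sigma_j^2$. Bounding the variance in Theorem 1.2 by the second moment around $\ell_{r,*}$ gives
$$\Delta v_r\le4M\sum_iw_{r,i}(\ell_{r,i}-\ell_{r,*})^2.$$
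Massart's condition and (12) now yield $\mathbf E[v_t]\le4Mc_{\mathrm M}\rho_t$. By (10), Jensen's inequality and the AM–GM inequality,
$$\rho_t\le A_*\sqrt{4Mc_{\mathrm M}\rho_t}+B_*\le\rho_t/2+2MA_*^2c_{\mathrm M}+B_*.$$
Rearranging proves the claim. □

### A.2 Proof of Theorem 3.2

Fix $t\ge1$ and an expert $k$ with $d_k>0$. We have $v_t\le2t$ and $Z(v)\le\sqrt{1+v}$. By (11), every $\eta_{t,j}$ is therefore at least $\theta=1/(11\sigma_{\max}\sqrt t)$.

In (7), the constraint $w_{t+1,*}\le1$ says that $X_{t,*}-a\le\beta_*/\eta_{t,*}$. As $\mu_{t,k}\ge0$, it follows that
$$X_{t,k}-a\le Y:=\sum_{r\le t}(\ell_{r,*}-\ell_{r,k})+\mu_{t,*}+\beta_*/\eta_{t,*}.$$
Hence $w_{t+1,k}\le\min\{1,e^{\eta_{t,k}Y}\}\le e^{\theta Y}$, whatever the sign of $Y$.

Hoeffding's lemma [1963] states that $\mathbf E[e^{\theta\xi}]\le e^{\theta\mathbf E[\xi]+\theta^2h^2/8}$ if $\xi$ lies in an interval of length $h$. Apply it to each summand of $Y$ with $h=4\sigma_{\max}$, and bound the other two terms by (11). With $m_t=\sqrt{\beta_*+\ln(1+2t)}\ge1$ and $z=d_k/(22\sigma_{\max})\le1/11$, this gives
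$$\mathbf E[w_{t+1,k}]\le\exp\Big(-2z\sqrt t+\frac2{121}+\frac{4m_t+1}{11}+\beta_*\Big)\le\exp\big(\beta_*+m_t-2z\sqrt t\big).$$

Below, implied constants depend only on $\beta_*$. Since $(\beta_*+m_t)^2=O(\ln(1+2t))$, there is a $t_0=O(z^{-2}\ln(1/z))$ such that $\beta_*+m_t\le z\sqrt t$ for all $t\ge t_0$. Consequently,
$$\sum_{t\ge0}\mathbf E[w_{t+1,k}]\le1+t_0+\int_0^\infty e^{-z\sqrt x}\,dx=1+t_0+\frac2{z^2}=O\big(z^{-2}\ln(1/z)\big).$$
Substitute this into (12), where experts with $d_k=0$ contribute nothing. □

## B The Qualifications in (3) Are Necessary

Run Tuning 2 with $K=2$, $\pi=(1/2,1/2)$ and $\sigma=(\delta,1)$. The first weight vector is $\pi$.

**The limit must be $v_t\to\infty$.** Let $\delta=1/20$, $\ell_1=(0,1)$, and $\ell_t=0$ for $t>1$. Then $R_{t,1}=1/2$ for all $t\ge1$, while $v_t=v_1\le2$ by Theorem 1.2. The leading term of (3) is at most $\sqrt{\ln6}/5<1/2$, so (3) fails as $t\to\infty$.

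**The comparator must have positive scale.** Let $\delta=0$ and $\ell_t=(0,1)$ in every round. Then $R_{t,1}\ge1/2$, while the right side of (3) is zero. It remains to check that $v_t\to\infty$.

Fix a round and use the notation from the proof of Theorem 1.2, so that subscripts now index experts. We have $\eta_2\le\eta_1=1/2$. Also $X_2\le X_1$, so $w_2\le w_1$ by (7). Let $h=\eta_2w_2/4$ and $p=(w_1+h,\,w_2-h)$. From (7),
$$\langle p,X\rangle-D_\eta(p,u)=\Phi(X,\eta)-D_\eta(p,w).$$
The inequality $\ln x\le x-1$ gives $D_\eta(p,w)\le\sum_k(p_k-w_k)^2/(\eta_kw_k)\le2h^2/(\eta_2w_2)$. Inserting $p$ in the first potential of $f(s)$ therefore yields
$$f(s)\ge h-s\eta_2w_2-\frac{2h^2}{\eta_2w_2}=\eta_2w_2\Big(\frac18-s\Big).$$
Thus $\Delta v_t\ge1/8$ in every round, and $v_t\to\infty$.
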